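# Demographic Parity as a Parity Check: Sharp Sample Sizes for Fair Community Detection in Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communities of a graphical model are fair when each contains every demographic group in its population proportion. Tarzanagh, Balzano and Hero bounded the error in estimating a graph on $p$ nodes together with its fair communities. Their bound on the partition vanishes when the sample size satisfies $n\gg p^2\log p$. This paper shows that, under a margin condition that makes the partition identifiable, order $p\log p$ sub-Gaussian samples give exact recovery, without incoherence or known diagonals. For Gaussian data and equal community sizes, we determine the sharp sample size and its dependence on the groups. The factor $\log p$ becomes $\log(p/\sqrt H)$ for $H$ equal disjoint groups and $\log(p/H)$ for $H$ random overlapping groups. A semidefinite program attains both thresholds. For arbitrary groups satisfying a divisibility condition, the threshold is given by a generalized birthday problem. For disjoint groups we also obtain the minimax error exponent.

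## 1 Introduction

A graphical model describes the conditional dependencies among $p$ variables, and these variables often fall into communities. When the nodes carry demographic attributes, one may require every community to represent every group proportionally [7]. Tarzanagh, Balzano and Hero [21] introduced the problem of learning an unknown graph and such fair communities from $n$ samples.

Their main result [21, Theorem 6] concerns the estimator FCONCORD for a graph with $q$ edges, $K$ communities and $H$ groups. It assumes incoherence, known diagonals and $n\gtrsim q\log p$. It bounds the errors in the precision matrix and the partition matrix by a multiple of
$$
\max\Big(\sqrt{q\log p/n},\ \sqrt{\Psi\log(p-H+1)/n}\Big),\qquad \Psi=(p-H+1)\Big(\frac{p-H+1}{K}-1\Big).
$$
The accompanying misclassification bound has order $\Psi\sqrt{K/n}$ [21, Theorem 8]. For fixed $K$ and $H\le p/2$, these bounds vanish only when $n\gg p^2\log p$ and $n\gg p^4$, respectively.

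Both bounds decrease with $H$, which suggests that fairness carries statistical information. We determine how much. A node can be misassigned only if other errors restore the demographic balance, so the constraints act like the parity checks of a code. The paper has three main results.

- **Exact recovery from order $p\log p$ samples.** For sub-Gaussian data, the term involving $\Psi$ disappears and the partition is recovered exactly. The edge strength needed for model selection drops by a factor $\sqrt q$ (Theorem 1).
- **A sharp threshold for arbitrary groups.** Let $\nu$ be the density at which a random set of nodes begins to contain two disjoint subsets with the same demographic counts. For Gaussian data, under a divisibility condition, the critical sample size is an explicit multiple of $p\log(1/\nu)$ (Theorem 2).
- **Optimality of convex relaxation.** A semidefinite program attains the threshold and the minimax error exponent for disjoint groups (Theorem 3). It also attains the threshold for random overlapping groups, where fairness can save an unbounded factor in sample size (Theorem 4).

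Section 2 describes the model, the estimator and earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

**Notation.** We write $[p]=\{1,\dots,p\}$, $\mathbf 1_A$ for the indicator vector of $A$, $\mathbf 1=\mathbf 1_{[p]}$ and $e_i=\mathbf 1_{\{i\}}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\operatorname{sym}(M)=(M+M^\top)/2$. The relation $M\ge0$ is entrywise, while $M\succeq0$ means symmetric positive semidefinite. The random set $U_x$ contains each element of a ground set, by default $[p]$, independently with probability $x$.

## 2 Fair Communities in Graphical Models

### 2.1 Model Framework

The rows $y_1,\dots,y_n$ of $Y\in\mathbb R^{n\times p}$ are i.i.d. and centered, with covariance $\Sigma=\bar\Theta^{-1}$. Let $S=Y^\top Y/n$. Let $\bar\theta^o=(\bar\theta_{ij})_{i<j}$ have support $\mathcal B$, and put $q=|\mathcal B|$.

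The known groups $\mathcal D_1,\dots,\mathcal D_H\subseteq[p]$ may overlap. The unknown communities $\mathcal C_1,\dots,\mathcal C_K$, with $K\ge2$, partition $[p]$ and are *fair*:
$$
|\mathcal D_h\cap\mathcal C_k|/|\mathcal C_k|=|\mathcal D_h|/p\qquad\text{for all }h,k.
$$
Their partition matrix is the projection $\bar Q=\sum_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^\top/|\mathcal C_k|$. It lies in the following fair version of the Peng–Wei relaxation [18]:
$$
\mathcal N=\Big\{Q\succeq0:\ Q\ge0,\ Q\mathbf 1=\mathbf 1,\ \operatorname{tr}Q=K,\ Q\mathbf 1_{\mathcal D_h}=\tfrac{|\mathcal D_h|}{p}\mathbf 1\ \text{ for all }h\Big\}.
$$
Let $\mathcal Q\subseteq\mathcal N$ be the set of matrices of fair partitions into $K$ equal parts. Put $\gamma(Q)=K-\langle\bar Q,Q\rangle$. Every $Q\in\mathcal N$ is doubly stochastic, so $Q\preceq I$ and
$$
\|Q-\bar Q\|_F^2\le2\gamma(Q),\quad\text{with equality on }\mathcal Q. \tag{1}
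$$

In [21], communities are selected by minimizing $\operatorname{tr}(QG(\Theta))$. Up to scale, $G(\Theta)=\Theta^2$ for FCONCORD and $G(\Theta)=\Theta$ for the fair graphical Lasso. Let $\mathcal F\subseteq\mathcal N$ be closed and contain $\bar Q$. We say that a symmetric matrix $G$ has *margin* $\Delta>0$ on $\mathcal F$ if
$$
\langle G,Q-\bar Q\rangle\ge\Delta\,\gamma(Q)\qquad\text{for all }Q\in\mathcal F. \tag{2}
$$

**Remark.** The margin is a hypothesis that we add to those of [21], and some hypothesis of this kind is necessary. The conditions stated there do not link $\bar Q$ to the law of the data: when $\bar\Theta=I$, all fair partitions into $K$ parts satisfy them equally. On $\mathcal Q$, a positive margin is equivalent to $\bar Q$ being the unique minimizer of the population criterion.

**Example.** The matrix $\tau I-\Delta\bar Q$ has margin $\Delta$ on $\mathcal N$. So does $I+L$, where $L$ is the Laplacian of a graph whose components are the communities, each with algebraic connectivity at least $\Delta$. This includes graphs of bounded degree. Adding demographic effects $\mathbf 1_{\mathcal D_h}u^\top+u\mathbf 1_{\mathcal D_h}^\top$ of any size leaves the margin unchanged. For equal community sizes, adding any symmetric $E$ lowers the margin by at most $2\|E\|+4\max_{i,k}|e_i^\top E\mathbf 1_{\mathcal C_k}|$, by Lemma 5(a).

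### 2.2 Algorithm

Let $G(\Theta)=\Theta^r$ with $r\in\{1,2\}$. Unlike FCONCORD, the estimator is sequential.

> **Algorithm 1.**
>
> *S1.* Compute pilot estimates $\tilde\Theta$ of $\bar\Theta$ and $\tilde G$ of $G(\bar\Theta)$.
>
> *S2.* Let $\hat Q_{\mathcal F}$ be any minimizer of $\langle\tilde G,Q\rangle$ over $Q\in\mathcal F$.
>
> *S3.* Set $\hat\theta_{ij}=\tilde\theta_{ij}\,1\{|\tilde\theta_{ij}|>\rho\}$ for $i<j$.

Step S2 is a semidefinite program when $\mathcal F=\mathcal N$ and an exhaustive search when $\mathcal F=\mathcal Q$. For the Gaussian results we take $\tilde G=\tilde\Theta=S^{-1}$.

For general sub-Gaussian data we correct the bias of the inverse. Let $J=\lceil\log_2p\rceil$. Split the sample into batches $j=0,\dots,J-1$ of sizes $n_j=\lfloor n2^{-j}/8+n/(4J)\rfloor$, and a batch $J$ holding the remaining $n_J\ge n/2$ samples. With $S_j$ the sample covariance of batch $j$, set
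$$
\Theta_J=S_J^{-1},\qquad \Theta_j=\Theta_{j+1}+S_J^{-1}(I-S_j\Theta_{j+1}),\qquad\tilde\Theta=\operatorname{sym}(\Theta_0). \tag{3}
$$
If $r=1$, take $\tilde G=\tilde\Theta$. If $r=2$, take $\tilde G=\operatorname{sym}(\tilde\Theta'\tilde\Theta'')$, where the factors are computed by (3) on the two halves of the sample.

### 2.3 Related Work

**Fairness.** The closest work is [21]. The fairness notion comes from Chierichetti et al. [7]. Kleindessner et al. [15] and Gupta and Dukkipati [10] prove consistency of fair spectral clustering when the graph is observed. Navarro et al. [16] bound the error of a graphical Lasso whose penalty balances edge weights across groups, without estimating communities. These papers do not give sharp recovery thresholds.

**Communities in graphical models.** Berthet et al. [3] find the sample size for exact recovery in the Ising blockmodel up to constants. Bunea et al. [5] find minimax separation rates, also up to constants, for block covariance models. Their class contains the least favorable model used here. Our upper bounds require no block form of $\Sigma$ or $\bar\Theta$, and our thresholds include the leading constant and the effect of the groups.

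**Convex community detection.** Semidefinite programs attain sharp thresholds in stochastic block models [11] and Gaussian mixtures [6]. Fei and Chen [8, 9] obtain exponential error rates by a primal analysis, and Lemma 5(a) uses their decomposition. Saad and Nosratinia [19] show how noisy observations of individual labels move the threshold. In our setting, a node's group alone says nothing about its label.

**Other tools.** The link between erasures and weight enumerators in Theorem 2 is inspired by work on linear codes [13]. Lemma 10 is a one-sided inequality of Talagrand's type, proved by his induction method [20]. The converse uses the theorem of Park and Pham [17]. Recursion (3) is a stochastic Neumann series as in [1], and thresholding a debiased precision matrix is standard [14].

## 3 Recovery of the Graph and Its Fair Communities

### 3.1 Large Sample Properties for Sub-Gaussian Data

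Here the groups, the number of communities and the community sizes are arbitrary.

**Assumption A**

- **(A1)** $\|u^\top y_1\|_{\psi_2}\le\kappa(u^\top\Sigma u)^{1/2}$ for all $u\in\mathbb R^p$.
- **(A2)** $\|\bar\Theta\|\le\tau$.
- **(A3)** $\bar\Theta^r$ has margin $\Delta$ on $\mathcal F$.

**Theorem 1.** *Let Assumption A hold and let $\alpha>0$. There is a constant $C=C(\kappa,\alpha)$ such that, if*
$$
n\ge C\max(1,\tau^{2r}/\Delta^2)\,p\log p\qquad\text{and}\qquad\rho=C\tau\sqrt{\log p/n},
$$
*then Algorithm 1 with the pilot (3) satisfies the following with probability at least $1-p^{-\alpha}$:*

- $\hat Q_{\mathcal F}=\bar Q$.
- $\hat\theta^o_{\mathcal B^c}=0$ *and* $\|\hat\theta^o-\bar\theta^o\|\le2\rho\sqrt q$.
- *If $\min_{(i,j)\in\mathcal B}|\bar\theta_{ij}|>2\rho$, then $\operatorname{sign}(\hat\theta^o)=\operatorname{sign}(\bar\theta^o)$.*

Compared with [21, Theorem 6], the partition error is zero, incoherence and known diagonals are not needed, and the required edge strength falls from $\sqrt{q\log p/n}$ to $\sqrt{\log p/n}$. If no node is isolated, then $q\ge p/2$. In that case, for fixed $\tau$ and $\Delta$, our sample size condition is no stronger in order than $n\gtrsim q\log p$, and it is weaker by a factor of order $p$ for dense graphs.

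### 3.2 The Sharp Threshold for Arbitrary Groups

From now on $r=1$, $\tilde G=S^{-1}$ and $p\to\infty$. The groups, $n$, $\tau$ and $\Delta$ may depend on $p$. Put $m=p/K$ and define the normalized sample size
$$
s=\frac{n\Delta^2}{4m\,\tau(\tau-\Delta)}.
$$

**Assumption B**

- **(B1)** The data are Gaussian, $K$ is fixed, and $\bar Q\in\mathcal Q$.
- **(B2)** $0\prec\bar\Theta\preceq\tau I-\Delta\bar Q$, and $\bar\Theta$ has margin $\Delta$ on $\mathcal F$.
- **(B3)** $\limsup\Delta/\tau<1$, $s\to\infty$ and $s=o(p)$.

The upper bound in (B2) is a normalization, since it always holds with $\tau=\|\bar\Theta\|+\Delta$. The estimator $\hat Q_{\mathcal F}$ uses neither $\tau$ nor $\Delta$. Let $\mathcal P(\mathcal F)$ be the class of pairs $(\bar\Theta,\bar Q)$ with $\bar Q\in\mathcal Q$ that satisfy (B2). Then $\mathcal P(\mathcal N)\subseteq\mathcal P(\mathcal Q)$.

The *profile* of node $i$ is $a_i=(1,1\{i\in\mathcal D_1\},\dots,1\{i\in\mathcal D_H\})$. The profile of a set is the sum of the profiles of its nodes. A *cell* is a maximal set of nodes with the same profile. A *trade* is a pair of disjoint nonempty sets with equal profiles. Exchanging the two sides of a trade between two communities preserves fairness. Since $(\mathcal C_1,\mathcal C_2)$ is a trade, there is a unique $\nu\in(0,1)$ with
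$$
\mathbb P(U_\nu\text{ contains both sides of some trade})=\tfrac12 .
$$

**Theorem 2.** *Let Assumption B hold and fix $\delta\in(0,1)$.*

*(a) For any groups, if $s\ge(1+\delta)\log(1/\nu)$, then $\inf_{\mathcal P(\mathcal Q)}\mathbb P(\hat Q_{\mathcal Q}=\bar Q)\to1$.*

*(b) Suppose that $K$ divides the size of every cell. If $s\le(1-\delta)\log(1/\nu)$, then every estimator $\hat Q$ has $\inf_{\mathcal P(\mathcal N)}\mathbb P(\hat Q=\bar Q)\to0$.*

Under the divisibility condition, the critical sample size for both classes is therefore
$$
n^*=\frac{4\tau(\tau-\Delta)}{\Delta^2}\cdot\frac pK\,\log\frac1\nu .
$$

For disjoint groups of sizes $p_h$ covering $[p]$, divisibility follows from $\bar Q\in\mathcal Q$. A set contains a trade exactly when it has two nodes in one group. The birthday problem then gives $\nu\asymp(\sum_hp_h^2)^{-1/2}$, which is $\sqrt H/p$ for equal groups.

Now take two attributes with $H/2$ levels each, crossed so that all cells have equal size. View the nodes as edges of a bipartite multigraph on the $H$ levels. A set contains a trade exactly when it contains a cycle. The set $U_x$ has at most $(2xp/H)^{2j}$ cycles of length $2j$ in expectation, and any $H$ edges contain a cycle. Hence $\nu\asymp H/p$. So the number of groups alone does not determine the threshold.

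### 3.3 Optimality of the Semidefinite Program

For disjoint groups, the relaxation attains the threshold. Below the threshold it attains the best possible error exponent in the Frobenius loss used in [21].

**Theorem 3.** *Let Assumption B hold and fix $\delta\in(0,1)$. Suppose that the groups partition $[p]$ and have sizes $p_1,\dots,p_H$. Put*
$$
s^*=\tfrac12\log\sum_hp_h^2,\qquad R=\sum_h\min\big(p_he^{-s},\ p_h^2e^{-2s}\big).
$$

*(a) Uniformly over $\mathcal P(\mathcal N)$, with probability tending to one, $\|\hat Q_{\mathcal N}-\bar Q\|_F^2\le e^{\delta s}R/p$. If $s\ge(1+\delta)s^*$, then $\inf_{\mathcal P(\mathcal N)}\mathbb P(\hat Q_{\mathcal N}=\bar Q)\to1$.*

*(b) If $s\le(1-\delta)s^*$, then every estimator $\hat Q$ has*
$$
\inf_{\mathcal P(\mathcal N)}\mathbb P\big(\|\hat Q-\bar Q\|_F^2\le e^{-\delta s}R/p\big)\to0 .
$$

For equal groups, the optimal squared error below the threshold is
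$$
\exp\big\{-(1+o(1))\big[s+(s-\log(p/H))_+\big]\big\}.
$$
Fairness leaves the exponent unchanged until $s=\log(p/H)$. It then doubles the slope, and exact recovery begins at $s=\log(p/\sqrt H)$. Part (b) also shows that the order $p\log p$ in Theorem 1 cannot be improved in general.

Disjoint groups can at most halve the critical sample size relative to $H=1$. Overlapping groups can save much more.

**Theorem 4.** *Let Assumption B hold with $m$ even and $\log(p/H)/\log\log p\to\infty$, and fix $\delta\in(0,1)$. Draw the communities uniformly among partitions into $K$ equal parts. Form each group independently by taking a uniformly random half of every community.*

*(a) If $s\ge(1+\delta)\log(p/H)$, then $\mathbb P(\hat Q_{\mathcal N}=\bar Q)\to1$ for any choice of $\bar\Theta$, possibly depending on the groups, with $(\bar\Theta,\bar Q)\in\mathcal P(\mathcal N)$.*

*(b) If $s\le(1-\delta)\log(p/H)$ and $\bar\Theta=\tau I-\Delta\bar Q$, then $\mathbb P(\hat Q=\bar Q)\to0$ for every estimator based on the data and the groups.*

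For example, $H=\lfloor pe^{-\sqrt{\log p}}\rfloor$ such groups reduce the critical sample size by a factor asymptotic to $\sqrt{\log p}$.

## 4 Conclusion

Fair communities with a fixed margin can be recovered exactly from order $p\log p$ samples. In the Gaussian case, the leading constant is determined by how easily nodes can be exchanged without changing the demographic counts.

The sharp results assume exact parity, equal community sizes and fixed $K$. They are minimax over classes with no sparsity restriction, so very sparse graphs may need fewer samples. We do not treat $n<p$ or the Ising model of [21]. Whether the threshold of Theorem 2 can be attained efficiently for all groups remains open.

## Appendix

- Appendix A.1 collects deterministic facts.
- Appendix A.2 proves Theorem 1.
- Appendix A.3 gives the Gaussian estimates behind the sharp constants.
- Appendices A.4–A.6 prove Theorems 2–4.

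### A.1 Preliminaries

Write $P=\bar Q$, $P^\perp=I-P$, $m_k=|\mathcal C_k|$ and $u_k=\mathbf 1_{\mathcal C_k}/m_k$. Let $\bar z_i$ be the label of node $i$, and let $\bar Z$ have columns $\mathbf 1_{\mathcal C_k}$. For $Q\in\mathcal N$, put
$$
D=Q-P,\qquad X=Q\bar Z=(x_{il}),\qquad d_i=\sum_{l\ne\bar z_i}x_{il},\qquad T=\sum_id_i .
$$
The rows of $X$ are probability vectors, and $\gamma=\gamma(Q)=\sum_id_i/m_{\bar z_i}$. For equal sizes, $T=m\gamma$.

If $\tilde G$ is a positive multiple of $G(\bar\Theta)+E$, then optimality and (2) give
$$
\Delta\,\gamma(\hat Q_{\mathcal F})\le-\langle E,\hat Q_{\mathcal F}-P\rangle. \tag{4}
$$

**Lemma 5.** *Let $Q\in\mathcal N$. In (b) and (c), assume that all $m_k=m$.*

*(a) For every symmetric $E$,*
$$
\Big|\langle E,D\rangle-2\sum_i\sum_{l\ne\bar z_i}x_{il}\,e_i^\top E(u_l-u_{\bar z_i})\Big|\le2\|E\|\gamma .
$$

*(b) For every $U\subseteq[p]$, $\ \sum_{i\in U}d_i\le\frac12(1+3|U|/m)\,T$.*

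*(c) If $Q\in\mathcal Q$ and $\gamma<1/2$, then some labeling of $Q$ differs from $\bar z$ on at most $m\gamma/(2(1-\gamma))$ nodes.*

*Proof.* (a) We have $D=DP+PD+P(I-Q)P+V$, where $V=P^\perp QP^\perp$. The last two terms are positive semidefinite with trace $\gamma$, so each contributes at most $\|E\|\gamma$ in absolute value. Also $\langle E,DP\rangle=\sum_{i,l}(X-\bar Z)_{il}\,e_i^\top Eu_l$, and the rows of $X-\bar Z$ sum to zero.

(b) The number $T$ is the sum of $q_{ij}$ over ordered pairs with $\bar z_i\ne\bar z_j$. By symmetry,
$$
T\ge2\sum_{i\in U}d_i-\sum_{i,j\in U,\ \bar z_i\ne\bar z_j}q_{ij}.
$$
Now $Q=QP+PQ-PQP+V$, with $PQP\ge0$ and $V\succeq0$. So $q_{ij}\le(d_i+d_j)/m+(v_{ii}+v_{jj})/2$ whenever $\bar z_i\neq\bar z_j$. The last sum is therefore at most $2|U|T/m+|U|\gamma=3|U|T/m$.

(c) Let $Q$ have communities $\mathcal C'_l$. The matrix $\pi_{kl}=|\mathcal C_k\cap\mathcal C_l'|/m$ is doubly stochastic, and $\gamma=\sum_k(1-\sum_l\pi_{kl}^2)$. Each row has an entry at least $1-\gamma>1/2$, and these entries lie in distinct columns. Relabel to put them on the diagonal. Then $1-\sum_l\pi_{kl}^2\ge2\pi_{kk}(1-\pi_{kk})\ge2(1-\gamma)(1-\pi_{kk})$. Sum over $k$. ∎

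### A.2 Large Sample Properties for Sub-Gaussian Data

In this subsection, constants $C$ depend only on $\kappa$ and $\alpha$.

**Lemma 6.** *Assume (A1), (A2) and $n\ge Cp\log p$. For fixed unit vectors $u,v$, with probability at least $1-p^{-\alpha}$, the pilot (3) satisfies*
$$
\|\tilde\Theta-\bar\Theta\|\le C\tau\sqrt{p/n},\qquad|u^\top(\tilde\Theta-\bar\Theta)v|\le C\tau\sqrt{\log p/n}.
$$

*Proof.* Put $W_j=\Sigma^{-1/2}S_j\Sigma^{-1/2}$, $F_j=\Sigma^{1/2}\Theta_j\Sigma^{1/2}-I$ and $M_j=I-W_J^{-1}W_j$. Then (3) reads $F_j=M_jF_{j+1}+W_J^{-1}(I-W_j)$, so
$$
F_0=\sum_{j<J}M_0\cdots M_{j-1}W_J^{-1}(I-W_j)+M_0\cdots M_{J-1}F_J .
$$
By the sample covariance bound [22, Theorem 4.6.1], with probability at least $1-p^{-\alpha}/2$ we have $\|W_j-I\|\le C\sqrt{p/n_j}$ for all $j$. Each $n_j\ge n/(8J)$ is a large multiple of $p$. So on this event $\|M_j\|\le1/2$, $\|W_J^{-1}\|\le2$ and $\|F_J\|\le C\sqrt{p/n}$.

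Since $n_j\ge n2^{-j}/8$, the $j$th summand has norm at most $C2^{-j/2}\sqrt{p/n}$. The final term has norm at most $C/\sqrt n$.

The matrix $M_0\cdots M_{j-1}W_J^{-1}$ is independent of $W_j$. Condition on it and apply Bernstein's inequality to products of sub-Gaussian variables [22, Lemma 2.7.7 and Theorem 2.8.1]. A fixed unit bilinear form of the $j$th summand is then at most $C2^{-j}\sqrt{\log p/n_j}\le C2^{-j/2}\sqrt{\log p/n}$, outside a further event of probability $p^{-\alpha}/(4J)$. Apply this to both orders of the two vectors, sum over $j$, and use $\tilde\Theta-\bar\Theta=\bar\Theta^{1/2}\operatorname{sym}(F_0)\bar\Theta^{1/2}$. ∎

#### A.2.1 Proof of Theorem 1

Let $E=\tilde G-\bar\Theta^r$. The bounds of Lemma 6 hold for $E$ with $\tau^r$ in place of $\tau$. For $r=2$, this follows by conditioning on $\tilde\Theta''$ in
$$
\tilde\Theta'\tilde\Theta''-\bar\Theta^2=(\tilde\Theta'-\bar\Theta)\tilde\Theta''+\bar\Theta(\tilde\Theta''-\bar\Theta).
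$$
After increasing $\alpha$, we may take a union bound over $O(p^2)$ pairs of vectors.

For $k\ne l$ we have $\|u_l-u_k\|\le\sqrt p\,(1/m_k+1/m_l)$. Symmetry of $Q$ gives $\sum_i\sum_{l\ne\bar z_i}x_{il}(1/m_{\bar z_i}+1/m_l)=2\gamma$. So Lemma 5(a) yields, for all $Q\in\mathcal N$,
$$
|\langle E,D\rangle|\le C\tau^r\sqrt{p\log p/n}\;\gamma\le\Delta\gamma/2 .
$$
By (4) and (1), $\hat Q_{\mathcal F}=P$.

On the same event, $\max_{i,j}|\tilde\theta_{ij}-\bar\theta_{ij}|\le\rho$. Thresholding therefore removes every zero entry, leaves an error of at most $2\rho$ in every other entry, and keeps the sign of each entry with $|\bar\theta_{ij}|>2\rho$. ∎

### A.3 Gaussian Estimates

Assumption B is now in force. All asymptotic statements are uniform over the parameter class and the groups. We identify a labeling with its partition when writing $z\in\mathcal Q$.

Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, $\eta=5\sqrt{p/n}$ and $\mathcal E=\{\|W-I\|\le\eta\}$. By (B3), $\tau\eta=O(\Delta/\sqrt s)$. The singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt n$ with probability at least $1-2e^{-p/2}$ [22, Section 7.3]. Hence $\mathbb P(\mathcal E)\to1$.

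By orthogonal invariance, $\mathbb E[W^{-1}\mid\mathcal E]=c_0I$ with $c_0=1+O(\eta)$. Define
$$
E=S^{-1}/c_0-\bar\Theta,\qquad\Theta_*=\tau I-\Delta P .
$$
Then (4) holds, $\mathbb E[E\mid\mathcal E]=0$, and $\|E\|=O(\Delta/\sqrt s)$ on $\mathcal E$. **All upper bounds below are proved conditionally on $\mathcal E$.**

**Lemma 7.** *Uniformly over symmetric $B$,*
$$
\log\mathbb E\big[e^{\langle E,B\rangle}\mid\mathcal E\big]\le(1+o(1))\operatorname{tr}(\Theta_*B\Theta_*B)/n .
$$

*Proof.* We use the following standard consequence of the logarithmic Sobolev inequality [2, 4]. If a probability density $e^{-\Phi}$ on a convex set has $\nabla^2\Phi\succeq\lambda I$, then every $L$-Lipschitz $f$ satisfies $\log\mathbb Ee^{f-\mathbb Ef}\le L^2/(2\lambda)$.

The Wishart density has $\Phi(W)=\frac n2\operatorname{tr}W-\frac{n-p-1}2\log\det W+\text{const}$. Its Hessian in a symmetric direction $M$ is $\frac{n-p-1}2\operatorname{tr}(W^{-1}MW^{-1}M)$. On the convex set $\mathcal E$ we may thus take $\lambda=(n-p-1)/(2(1+\eta)^2)$, for the Frobenius norm.

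On this set, $W\mapsto\langle E,B\rangle$ has Lipschitz constant at most $\|\bar\Theta^{1/2}B\bar\Theta^{1/2}\|_F/(c_0(1-\eta)^2)$. Finally, $\bar\Theta\preceq\Theta_*$ implies $\operatorname{tr}(\bar\Theta B\bar\Theta B)\le\operatorname{tr}(\Theta_*B\Theta_*B)$. ∎

Fix $\epsilon\in(0,1/4)$. For $l\ne\bar z_i$, define
$$
\xi_{il}=e_i^\top E(\mathbf 1_{\mathcal C_{\bar z_i}}-\mathbf 1_{\mathcal C_l})/\Delta,\qquad\zeta_{il}=\xi_{il}-(1-\epsilon),\qquad w=e^{-(1-2\epsilon)s}.
$$
Sums and maxima over $l$ involving these variables exclude $l=\bar z_i$.

**Lemma 8.** *The following hold conditionally on $\mathcal E$, for large $p$.*

*(a) Let $\zeta$ be a sum of $\ell\le K$ variables $\zeta_{il}$ with distinct nodes $i$. Then $\mathbb P(\zeta>0)$, $\mathbb E\zeta_+$ and $\mathbb E\zeta_+^2$ are all at most $w^\ell$.*

*(b) The set $U^0=\{i:\max_l\xi_{il}>\epsilon/4\}$ has size $O(m/s)$. If $(\bar\Theta,P)\in\mathcal P(\mathcal N)$ and $Q=\hat Q_{\mathcal N}$, then every $U\supseteq U^0$ with $|U|=o(m)$ satisfies*
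$$
\frac\epsilon5\,T\le\sum_{i\in U}\sum_lx_{il}\zeta_{il}. \tag{5}
$$

*Proof.* (a) The corresponding sum of the $\xi_{il}$ is $\langle E,B\rangle/\Delta$, where $B=\operatorname{sym}(B_0)$ and $B_0=\sum e_i(\mathbf 1_{\mathcal C_{\bar z_i}}-\mathbf 1_{\mathcal C_l})^\top$. We have $B_0P^\perp=0$, $\|B_0\|_F^2=2m\ell$ and $\|PB_0\|_F\le\sqrt2\,\ell$. Hence
$$
\operatorname{tr}(\Theta_*B\Theta_*B)=(\tau-\Delta)^2\|PBP\|_F^2+\tfrac12\tau(\tau-\Delta)\|P^\perp B_0\|_F^2\le(1+o(1))\,\tau(\tau-\Delta)m\ell .
$$
Lemma 7 gives $\log\mathbb Ee^{\lambda\zeta}\le\ell\,[(1+o(1))\lambda^2/(4s)-\lambda(1-\epsilon)]$. For $\lambda=2(1-\epsilon)s$ this gives $\mathbb Ee^{\lambda\zeta}\le w^\ell$. Since $\lambda\ge1$, the variable $e^{\lambda\zeta}$ dominates $1\{\zeta>0\}$, $\zeta_+$ and $\zeta_+^2$.

(b) The size bound follows from $\sum_{i,l}\xi_{il}^2\le2K^2m\|E\|^2/\Delta^2=O(m/s)$. By (4) and Lemma 5(a),
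$$
\big(\tfrac12-o(1)\big)T\le\sum_{i,l}x_{il}\xi_{il}\le\frac\epsilon4T+(1-\epsilon)\sum_{i\in U}d_i+\sum_{i\in U}\sum_lx_{il}\zeta_{il}.
$$
Lemma 5(b) bounds $\sum_{i\in U}d_i$ by $(\frac12+o(1))T$, which proves (5). ∎

All lower bounds use the model $\bar\Theta=\tau I-\Delta P$, which belongs to $\mathcal P(\mathcal N)$.

**Lemma 9.** *Consider this model with $\bar z$ fixed. On an extended probability space, the nodes of $\mathcal C_1\cup\mathcal C_2$ can be marked independently, each with a probability $y$ not depending on $\bar z$, so that:*

- *$e^{-(1+3\epsilon)s}\le y=o(1)$.*
- *With probability tending to one, for all sets $A\subseteq\mathcal C_1$ and $B\subseteq\mathcal C_2$ of marked nodes with $|A|=|B|$, exchanging $A$ and $B$ multiplies the likelihood by at least $e^{\epsilon s(|A|+|B|)}$.*

*Proof.* Rescale so that $\tau=1$, and put $\beta=\Delta/(1-\Delta)$. Then $\Sigma=I+\beta P$, $\beta=O(1)$ and $\eta=o(\beta)$. Let $v=\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}$, $b=\mathbf 1_B-\mathbf 1_A$ and $d=|A|+|B|$. Let $Q'$ be the partition matrix after the exchange. The two precision matrices have equal determinants, so the log-likelihood ratio is
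$$
\frac{n\Delta}2\langle S,Q'-P\rangle=\frac{4s}\beta\,(b^\top Sv+b^\top Sb). \tag{6}
$$

Represent $Y=\Gamma P^\perp+\sqrt{1+\beta}\,\Gamma'P$ with independent standard Gaussian matrices $\Gamma,\Gamma'$. Since $Yv$ is independent of $\Gamma$, the vector $g=\Gamma^\top Yv/\|Yv\|$ is standard Gaussian. Moreover $P^\perp Sv=\sigma P^\perp g$, where $\sigma^2=v^\top Sv/n$.

Mark $i\in\mathcal C_1\cup\mathcal C_2$ if $-v_ig_i\ge(1+\epsilon)\sqrt{2s}$. The Gaussian tail estimate gives the bounds on $y$.

With probability tending to one, $\mathcal E$ holds and all entries of $Pg$ are at most one in absolute value. On this event, $\sigma=(1+o(1))\beta/\sqrt{2s}$ and $b^\top Sb\ge(1-\eta)d$. The vector $P(S-\Sigma)v$ is constant on communities and has norm $O(\eta\sqrt m)$, so its entries are $O(\eta)$. Therefore
$$
(Sv)_i=(1+\beta)v_i+\sigma g_i+o(\beta)\quad\text{uniformly in }i.
$$
Since $b_i=-v_i$ on $A\cup B$, we get $b^\top Sv+b^\top Sb\ge(\epsilon-o(1))\beta d$. Substitute this into (6). ∎

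We will also use the following elementary fact. Under any prior, let $\Pi$ be the posterior, and let $\mathcal L$ be a list of at most $M$ labelings computed from the observations. Conditioning on the observations gives, for every $t>0$,
$$
\mathbb P(\bar z\in\mathcal L)\le\mathbb P(\Pi(\bar z)>t)+Mt. \tag{7}
$$
A partition has $K!$ labelings. So if $\Pi(\bar z)\to0$ in probability, every estimator recovers $\bar Q$ with probability tending to zero.

### A.4 The Threshold for Arbitrary Groups

**Lemma 10.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set, closed under taking subsets. Put $\phi(U)=\min_{A\in\mathcal A}|U\setminus A|$. If $0<\nu<1$ and $0<\lambda:=2Kx/\nu\le1$, then*
$$
\mathbb EK^{\phi(U_x)}\le\mathbb P(U_\nu\in\mathcal A)^{-\lambda}.
$$

*Proof.* Use induction on the ground set, the empty case being trivial. Fix an element $j$. Among sets not containing $j$, let $\mathcal A_0=\{A:A\in\mathcal A\}$ and $\mathcal A_1=\{A:A\cup\{j\}\in\mathcal A\}\subseteq\mathcal A_0$. Let their probabilities at density $\nu$ be $b$ and $ub$, where $u\in[0,1]$. Let their distance functions be $\phi_0$ and $\phi_1$, with $\phi_1=\infty$ if $\mathcal A_1$ is empty.

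For $j\notin U$, we have $\phi(U)\le\phi_0(U)$ and $\phi(U\cup\{j\})\le\min(\phi_0(U)+1,\phi_1(U))$. By induction,
$$
\begin{aligned}
\mathbb EK^{\phi(U_x)}\,\mathbb P(U_\nu\in\mathcal A)^\lambda
&\le\big[1+x(\min(K,u^{-\lambda})-1)\big]\big[1-\nu(1-u)\big]^\lambda\\
&\le\exp\big\{x\big[\min(K,u^{-\lambda})-1-2K(1-u)\big]\big\}.
\end{aligned}
$$
The exponent is clearly nonpositive if $u\le1/2$. If $u>1/2$, it is nonpositive because $u^{-\lambda}-1\le u^{-1}-1\le2(1-u)$. ∎

#### A.4.1 Proof of Theorem 2(a)

By (4), $\gamma(\hat Q_{\mathcal Q})\le2K\|E\|/\Delta\le\gamma_0$ for a deterministic $\gamma_0=o(1)$. Fix $Q\in\mathcal Q$ with $0<\gamma\le\gamma_0$. Since $Q$ and $P$ are projections, $\operatorname{tr}D^2=2\gamma$ and $\operatorname{tr}(PD^2)=\gamma$. Also $\|PDP\|_F\le\gamma$. Thus
$$
\operatorname{tr}(\Theta_*D\Theta_*D)\le2\tau(\tau-\Delta)\gamma+\Delta^2\gamma^2 .
$$
Lemma 7, Chernoff's bound and Lemma 5(c) give
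$$
\mathbb P(-\langle E,D\rangle\ge\Delta\gamma)\le e^{-(1-o(1))sm\gamma/2}\le x^{d(z,\bar z)}.
$$
Here $z$ is a suitable labeling of $Q$, $d$ is the Hamming distance, and $x=e^{-(1-o(1))s}$ does not depend on $Q$. The hypothesis gives $x/\nu\to0$.

Let $N(U)$ count the labelings in $\mathcal Q$ that agree with $\bar z$ outside $U$. By a union bound, the failure probability is at most
$$
\sum_{z\in\mathcal Q,\ z\ne\bar z}x^{d(z,\bar z)}=\mathbb EN(U_x)-1 .
$$

Let $\mathcal A$ be the family of sets containing no trade. Distinct subsets of a set $A\in\mathcal A$ have distinct profiles. In a labeling from $\mathcal Q$, every community has profile $\sum_ia_i/K$. So such a labeling is determined by its values outside $A$, and $N(U)\le K^{\phi(U)}$. By Lemma 10, the failure probability is at most $2^{2Kx/\nu}-1\to0$. ∎

#### A.4.2 Proof of Theorem 2(b)

We use the Park–Pham theorem [17] in the following form. Let $\mathcal U$ be a nontrivial increasing family of subsets of a finite set $\mathcal X$, with $|\mathcal X|\ge2$. Call $\mathcal G$ a *cover* if every member of $\mathcal U$ contains a member of $\mathcal G$. If every cover satisfies $\sum_{V\in\mathcal G}\lambda^{|V|}\ge1/2$, then a random subset of density $\min(1,C\lambda\log|\mathcal X|)$ lies in $\mathcal U$ with probability at least $1/2$. The constant $C$ is universal.

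Split the cells into tuples of $K$ nodes, giving $m$ tuples in all. Let $a_t$ be the common profile of the nodes in tuple $t$. Two nodes of one tuple form a trade, so $1/2\le(1-\nu^2)^m$ and $\nu=O(p^{-1/2})$. Take $\epsilon=\delta/6$ in Lemma 9. Then $y\ge\nu^{1-\delta/2}$, and hence
$$
y/(\nu\log p)\to\infty. \tag{8}
$$

*Step 1: trades with prescribed sides.* Let $\mathcal X=[m]\times\{1,2\}$. Let $\mathcal U$ consist of the sets containing $(A\times\{1\})\cup(B\times\{2\})$ for some nonempty $A,B\subseteq[m]$ with $\sum_Aa_t=\sum_Ba_t$.

Define a random set $Z\subseteq\mathcal X$ from $U_\nu\subseteq[p]$ as follows.

- If $U_\nu$ has two nodes in some tuple, choose one such tuple $t$ and let $Z=\{(t,1),(t,2)\}$.
- Otherwise, if $U_\nu$ contains a trade, choose one. Let $A$ and $B$ be the sets of tuples meeting its two sides, and let $Z=(A\times\{1\})\cup(B\times\{2\})$.
- Otherwise let $Z=\emptyset$.

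Then $\mathbb P(Z\in\mathcal U)=1/2$. The event $Z\supseteq V$ forces $U_\nu$ to contain at least $|V\cap(\{t\}\times\{1,2\})|$ nodes of each tuple $t$. So $\mathbb P(Z\supseteq V)\le(K\nu)^{|V|}$, and the theorem applies with $\lambda=K\nu$.

By (8), a random subset of $\mathcal X$ of density $y/3$ dominates a union of a diverging number of independent subsets of density $CK\nu\log|\mathcal X|$. It therefore lies in $\mathcal U$ with probability tending to one.

*Step 2: a prior.* Label each tuple independently by a uniformly random bijection onto $[K]$. Declare each tuple *loose* independently with probability $1/2$. In each loose tuple, redraw the labels of the two nodes labeled $1$ and $2$, independently and uniformly from $\{1,2\}$. The prior is the law of the result conditioned on $\bar z\in\mathcal Q$.

Before conditioning, each possible labeling of a tuple has probability $3/(4K!)$ or $1/(4K!)$. So switching $d$ labels between $1$ and $2$, while staying in $\mathcal Q$, multiplies the prior mass by at least $3^{-d}$.

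Let $\Lambda$ be the set of loose tuples. The event $\bar z\in\mathcal Q$ says that $\sum_{t\in\Lambda}\chi_ta_t=0$, where $\chi_t+1$ is the number of nodes labeled $1$ in tuple $t$. Given $\Lambda$, the $\chi_t$ with $t\in\Lambda$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Fourier inversion gives
$$
\mathbb P(\bar z\in\mathcal Q\mid\Lambda)=\int_{[0,1]^{H+1}}\prod_{t\in\Lambda}\cos^2(\pi\,\omega^\top a_t)\,d\omega .
$$
This is a decreasing function of $\Lambda$. By Harris's inequality [12], conditioning on $\bar z\in\mathcal Q$ can only increase the expectation of any other decreasing function of $\Lambda$.

*Step 3: a more probable labeling.* Let $M\subseteq\mathcal X$ contain $(t,j)$ when $t$ is not loose and its node labeled $j$ is marked. Given $\Lambda$ and $\bar z$, the probability that $M\in\mathcal U$ depends only on $\Lambda$ and is decreasing in it. By Step 2, we may bound it from below using the unconditioned law of $\Lambda$.

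Under that law the tuples are independent. The element $(t,1)$ is present with probability $y/2$. Given its status, $(t,2)$ is present with probability at least $y(1-y)/(2-y)\ge y/3$. By Step 1, $M\in\mathcal U$ with probability tending to one.

On this event there is a trade of $d\ge2$ marked nodes, with one side in $\mathcal C_1$ and the other in $\mathcal C_2$. Exchanging its sides gives another labeling in $\mathcal Q$. By Lemma 9 and Step 2, with probability tending to one, $\Pi(\bar z)\le(3e^{-\epsilon s})^d\le3e^{-\epsilon s}$. Now apply (7). ∎

### A.5 Proof of Theorem 3

*(a)* Take $\epsilon=\delta/6$ and $Q=\hat Q_{\mathcal N}$. Call group $h$ *small* if $p_hw\le e^{-\epsilon s}$. Call a small group *flagged* if it contains a node with $\max_l\zeta_{il}>0$. By Lemma 8(a), the expected total size of the flagged groups is at most
$$
\sum_{h\text{ small}}Kp_h^2w\le Kpe^{-\epsilon s}.
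$$
So with probability tending to one, (5) applies to the union $U$ of $U^0$ and the flagged groups. We bound the contribution of each group to its right side.

An unflagged small group contributes at most zero. A group that is not small contributes at most $\sum_{i\in\mathcal D_h}\sum_l(\zeta_{il})_+$, whose mean is at most
$$
Kp_hw\le Ke^{\epsilon s}\min(p_hw,p_h^2w^2).
$$

A flagged group lies entirely in $U$. Form a directed multigraph on $[K]$ with an arc from $\bar z_i$ to $l$, carrying flow $x_{il}$, for each $i\in\mathcal D_h$ and $l\ne\bar z_i$. Fairness gives
$$
\sum_{i\in\mathcal D_h}x_{il}=\mathbf 1_{\mathcal D_h}^\top Q\mathbf 1_{\mathcal C_l}=|\mathcal D_h\cap\mathcal C_l|\quad\text{for every }l\in[K],
$$
so the flow is a circulation. Decompose it into distinct simple cycles. Each has weight at most one, has length $\ell\in\{2,\dots,K\}$, and uses $\ell$ distinct nodes.

The group therefore contributes at most $\sum_c(\sum_{(i,l)\in c}\zeta_{il})_+$, where $c$ runs over all simple cycles of the multigraph. There are at most $p_h^\ell$ cycles of length $\ell$. For any small group, Lemma 8(a) bounds the mean of this sum by $\sum_{\ell=2}^K(p_hw)^\ell\le Kp_h^2w^2$.

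Altogether, $\epsilon T/5$ is bounded, with probability tending to one, by a nonnegative variable of mean at most $Ke^{5\epsilon s}R$. Markov's inequality and (1) give $\|Q-P\|_F^2\le2T/m\le e^{\delta s}R/p$ with probability tending to one.

If $s\ge(1+\delta)s^*$, then $s^*\le(1-3\epsilon)s$, so $w(\sum_hp_h^2)^{1/2}\le e^{-\epsilon s}$. All groups are then small. The probability that any cycle has a positive sum is at most $Kw^2\sum_hp_h^2\to0$. Hence $T=0$ with probability tending to one.

*(b)* Take $\epsilon=\delta/9$ and the uniform prior on labelings in $\mathcal Q$. Put $b=e^{s^*-s}\ge e^{\delta s}$. Each $p_he^{-s}$ is at most $b$, so
$$
R\ge\sum_hp_h^2e^{-2s}/b=b\ge e^{9\epsilon s}.
$$
Also $pe^{-2s}\le R\le pe^{-s}$.

Each group has $p_h/K$ nodes of each label. Let $b_h=\min(p_h/K,\lfloor1/y\rfloor)$. In group $h$, form $\lfloor p_h/(Kb_h)\rfloor$ disjoint blocks, each with $b_h$ nodes of label $1$ and $b_h$ nodes of label $2$. A block contains marked nodes of both labels with probability at least $(b_hy/2)^2$.

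The number of such blocks is a sum of independent indicators. Its mean is at least
$$
c\sum_h\min(p_hy,p_h^2y^2)\ge ce^{-6\epsilon s}R,
$$
where $c>0$ depends only on $K$. By Chebyshev's inequality, it exceeds $N_0=e^{-7\epsilon s}R$ with probability tending to one. Exchanging one marked pair in each such block preserves fairness. So Lemma 9 gives $\Pi(\bar z)\le e^{-2\epsilon sN_0}$ with probability tending to one.

Let $\mathcal L$ list the labelings in $\mathcal Q$ whose matrices are within squared Frobenius distance $e^{-9\epsilon s}R/p$ of $\hat Q$. By (1) and Lemma 5(c), any two of them differ, after relabeling, on at most $k=e^{-8\epsilon s}R$ nodes. Hence $|\mathcal L|\le K!(eKp/k)^k$. Since $k\ge1$ and $\log(p/k)\le3s$, the logarithm of this bound is $O(ks)=o(sN_0)$. Apply (7). ∎

### A.6 Proof of Theorem 4

Take $\epsilon=\delta/6$.

*(a)* Condition on the communities. The vectors $\sigma_h=2\mathbf 1_{\mathcal D_h}-\mathbf 1$ are independent, lie in the range of $P^\perp$, and have covariance $\frac m{m-1}P^\perp$. They are sub-Gaussian with an absolute constant. To see this, generate $\sigma_h$ by randomly pairing the nodes within each community and giving each pair opposite random signs. Then $\sigma_h^\top u$ is a Rademacher sum whose squared coefficients total at most $2\|u\|^2$.

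The matrix deviation inequality [22, Theorem 9.1.1] states that a matrix $A$ with $H$ independent isotropic rows of bounded sub-Gaussian norm satisfies
$$
\mathbb E\sup_{u\in\mathcal T}\big|\|Au\|-\sqrt H\|u\|\big|\le C\,\mathbb E\sup_{u\in\mathcal T}|g^\top u|,
$$
where $g$ is standard Gaussian. Apply it in the range of $P^\perp$, with rows $\sqrt{(m-1)/m}\,\sigma_h$ and $\mathcal T=\{P^\perp u:\|u\|_1\le1\}$. The right side is $O(\sqrt{\log p})$. Also $\|Pu\|\le\|u\|_1/\sqrt m$, and $H\le m$ for large $p$. By Markov's inequality, with probability tending to one,
$$
\|u\|\le\frac{2\log p}{\sqrt H}\|u\|_1\qquad\text{whenever }\sigma_h^\top u=0\text{ for all }h.
$$

Fix such groups, and let $Q=\hat Q_{\mathcal N}$. The columns of $X-\bar Z=D\bar Z$ are orthogonal to every $\sigma_h$, and their $\ell_1$ norms sum to $2T$. By (5) with $U=U^0$ and the Cauchy–Schwarz inequality,
$$
\frac\epsilon5\,T\le\frac{4T\log p}{\sqrt H}\Big(\sum_{i,l}(\zeta_{il})_+^2\Big)^{1/2}.
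$$
The sum has mean at most $Kpw$. Since $(1-2\epsilon)(1+\delta)\ge1+\delta/3$, we have $pw\log^2p/H\le(H/p)^{\delta/3}\log^2p\to0$. Thus $T=0$ with probability tending to one.

*(b)* Let $U$ be the set of marked nodes from Lemma 9. Given $\bar z$, it is independent of the groups. Here $y\ge(H/p)^{1-\delta/2}$, so $my/(H\log p)\to\infty$. With probability tending to one, $U$ has at least $my/2$ nodes of each of the labels $1$ and $2$.

Condition on such a $U$ and on the labels outside it. The labels on $U$ are then uniform over at least $2^{my/2}$ patterns. Given a pattern, every system of groups that halves each community has probability
$$
\binom m{m/2}^{-KH}\le2^{-pH}(m+1)^{KH}.
$$
There are at most $2^{pH}$ systems of groups, and for each of them at most one pattern can be the only compatible one. So the probability that the true pattern is the only compatible one is at most $2^{-my/2}(m+1)^{KH}\to0$.

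Any other compatible pattern arises by exchanging marked nodes. It has the same prior mass and gives the groups the same probability. By Lemma 9, $\Pi(\bar z)\le e^{-2\epsilon s}$ with probability tending to one. Apply (7). ∎
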